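# Nearly Exact Polytopic Trajectory Bounds for Stable Linear Companion Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $n$th-order companion system with real negative characteristic roots, Arslan and İşleyen enclosed the whole future trajectory in a simplex, the Vandermonde simplex. We show that, for every choice of such roots, this simplex overestimates the width of some trajectory by a factor of at least $2^{n-1}/n$. We then construct, for every stable companion system, complex roots included, a polytope that depends linearly on the initial state, contains the trajectory, and lies in a $(1+\varepsilon)$-dilation of its convex hull. The polytope is described by $Q\,L^{O(\log L)}$ linear inequalities in auxiliary variables, where $Q$ is the sum of the reciprocal damping ratios and $L$ is of order $\log(2n/\varepsilon)$. For real roots it lies inside the Vandermonde simplex, and $n^{1+o(1)}$ inequalities give any polynomially small error. The main tool is a lifted description of quasi-polynomial size for cyclic polytopes with equally spaced nodes. The bounds are asymptotic and their constants are large.

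## I. Introduction

A convex set that contains the future motion of a controlled system turns a safety check over infinite time into one convex problem. Such a set should be close to the convex hull of the motion and should have a short description. This paper studies how well both requirements can be met for the companion system

$$x^{(n)}=-\kappa_0x-\kappa_1x^{(1)}-\dots-\kappa_{n-1}x^{(n-1)},\qquad x(t)\in\mathbb R^d, \tag{1}$$

with constant real gains and characteristic roots $\lambda_1,\dots,\lambda_n$. The initial state $\mathbf x_0\in\mathbb R^{n\times d}$ has rows $x(0),\dots,x^{(n-1)}(0)$.

Suppose that $\lambda_j=-r_j$ with $r_1\ge\dots\ge r_n>0$. Let $\alpha_j$ be the $j$th elementary symmetric polynomial of $1/r_1,\dots,1/r_{n-1}$. Arslan and İşleyen [1, Theorem 1] proved that, for all $t\ge0$,

$$x(t)\in\mathcal{VS}(\mathbf x_0):=\operatorname{conv}\Big\{\sum_{j<i}\alpha_jx^{(j)}(0)\ \Big|\ i=0,\dots,n\Big\}. \tag{2}$$

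This simplex is described by $n+1$ inequalities on its barycentric weights. We remove the restriction to real roots and make the bound nearly exact. For real roots and polynomially small error, the number of inequalities stays almost linear in $n$.

### A. Motivation and Related Literature

*1) Simplicial Trajectory Bounds:* Vandermonde simplexes serve in safe robot navigation as an alternative to Lyapunov ellipsoids [2]. For distinct real roots, the substitution $s=e^{-t}$ turns a trajectory into a Müntz curve, which also lies in the simplex of its Gelfond–Bézier control points [3]. For polynomial curves, the MINVO basis gives numerically optimized simplexes [4]. The error of a given simplex cannot be reduced at will.

*2) Reachability and Sampling:* Set propagation [5], polygonal approximation of trajectory hulls [6], and norming meshes for exponential sums [7] gain accuracy by refining a time grid. A method that returns a list of vertices needs order $\varepsilon^{-1/2}$ of them already for $n=2$ (Proposition 4). For the roots $-1,\dots,-n$, the hull is a classical moment body and has an exact semidefinite description [8]. We seek linear descriptions for arbitrary stable roots.

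*3) Lifted Polytopes:* A polytope with many vertices can be the projection of one with few facets [9]. Ben-Tal and Nemirovski used repeated reflections to approximate a disc with $O(\log(1/\varepsilon))$ inequalities [10]; see also [11]. The closest earlier result that we know is due to Bogomolov, Fiorini, Maksimenko and Pashkovich [12]. They describe the $m$-dimensional cyclic polytope with $N$ equally spaced nodes by $O(\log N)^{\lfloor m/2\rfloor}$ inequalities. We need $m=\log_2N$, where that bound exceeds the number of vertices. Theorem 2 gives $(m\log N)^{O(\log m)}$.

### B. Contributions and Organization of the Paper

The contributions are:

i) a nearly exact polytopic trajectory bound for all stable companion systems;

ii) a lifted description of cyclic polytopes whose size is quasi-polynomial in the dimension and in the logarithm of the number of nodes;

iii) lower bounds on the error of (2) and on the complexity of any nearly exact polytope.

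Write $\mathcal H(\mathbf x_0)$ for the closed convex hull of $\{x(t)\mid t\ge0\}$. The *size* of a polytope is the least number of linear inequalities that describe it when auxiliary variables are allowed (Definition 2).

**Theorem 1** *(Nearly Exact Polytopes for Companion Systems).* There is an absolute constant $C$ with the following property. Suppose that all roots of (1) have negative real parts; they may be complex or repeated. Let $0<\varepsilon\le1$ and

$$Q=\sum_{j=1}^n\frac{|\lambda_j|}{|\operatorname{Re}\lambda_j|},\qquad L=\Big\lceil\log_2\frac{512\,n^2}{\varepsilon}\Big\rceil .$$

There are a polytope $\mathcal W\subset\mathbb R^{1\times n}$ of size at most $Q\,L^{C\log L}$ and a row vector $c$, depending only on the roots and $\varepsilon$, such that for every $d$ and every $\mathbf x_0$:

i) $x(t)\in\mathcal W\mathbf x_0:=\{a\mathbf x_0\mid a\in\mathcal W\}$ for all $t\ge0$;

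ii) $\mathcal W\mathbf x_0\subset\bar x+(1+\varepsilon)(\mathcal H(\mathbf x_0)-\bar x)$, where $\bar x=c\,\mathbf x_0\in\mathcal H(\mathbf x_0)$;

iii) if all roots are real, then $Q=n$ and $\mathcal W\mathbf x_0\subset\mathcal{VS}(\mathbf x_0)$.

*Proof.* See Appendix A. ∎

Thus every width of the bound is within a factor $1+\varepsilon$ of that of the hull, and its volume is within a factor $(1+\varepsilon)^d$. The size does not depend on how far apart the roots are. If the damping ratios are bounded below, the size is $n^{1+o(1)}$ for $\varepsilon=n^{-O(1)}$ and $n^{O(\log n)}$ for $\varepsilon=2^{-n}$. The price is that $\mathcal W$ is not a simplex and has no short closed form. Its construction is finite, but we claim no efficient running time for it.

Section II gives background. Section III replaces the trajectory by polynomial arcs, and Section IV describes the hulls of these arcs. Section V contains the lower bounds, and Section VI concludes.

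## II. Linear Companion Systems

### A. Companion Trajectory Hull

Assume from now on that (1) is stable. Let $\nu_k$ be the scalar solution whose $k$th initial derivative is $1$ and whose other initial derivatives of order below $n$ vanish. These are the Vandermonde basis functions of [1]. With $\nu=[\nu_0,\dots,\nu_{n-1}]$, we have $x(t)=\nu(t)\mathbf x_0$.

**Definition 1** *(Tight Polytopes).* Let $\mathcal H$ be the closed convex hull of $\{\nu(t)\mid t\ge0\}$. A polytope $\mathcal W$ is *$\varepsilon$-tight* if, for some $c\in\mathcal H$,

$$\mathcal H\subset\mathcal W\subset c+(1+\varepsilon)(\mathcal H-c).$$

The set $\mathcal H$ is compact and contains $0$, and $\mathcal H(\mathbf x_0)=\mathcal H\mathbf x_0$. It is $n$-dimensional because $1,\nu_0,\dots,\nu_{n-1}$ are linearly independent.

We use the norm $\|\cdot\|$ whose unit ball is $\mathcal U=\operatorname{conv}(\mathcal H\cup-\mathcal H)$. Then $\|\nu(t)\|\le1$ for $t\ge0$. Bounds for linear operations on scalar functions extend to this norm by applying linear functionals.

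### B. Lifted Descriptions

**Definition 2** *(Size).* The *size*, or extension complexity, of a polytope is the least $S$ such that it is an affine image of a polyhedron given by $S$ linear inequalities and any number of linear equations.

At most $S$ auxiliary variables are needed. We use the following standard facts [9], [13], [14].

- **(F1)** Affine maps do not increase size, and the size of an intersection is at most the sum of the sizes. An $n$-simplex has size $n+1$, and no $n$-dimensional polytope has smaller size.
- **(F2)** The convex hull of a union of polytopes of sizes $S_j$ has size at most $\sum_j(S_j+1)$.
- **(F3)** A polytope of size $S$ has at most $2^S$ vertices.
- **(F4)** Take finitely many points of a polytope of size $S$ and finitely many affine functions nonnegative on it. The matrix of values has nonnegative rank at most $S+1$.

## III. Companion Trajectory via Polynomial Arcs

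Each mode matters only for a limited time. Once the fast modes have decayed, the motion is governed by the slow ones, whose derivatives are controlled by the next lemma. It uses Blaschke products in the manner of Newman's inequality [15].

**Lemma 1** *(Derivatives of Slow Solutions).* Let $g$ solve $\prod_{j\in J}(\frac{d}{dt}-\lambda_j)g=0$, where $|J|\le n$, $\operatorname{Re}\lambda_j<0$ and $|\lambda_j|\le\varrho$. Put $R=\sum_{j\in J}|\lambda_j|$. If $|g|\le1$ on $[0,\infty)$, then

$$|g^{(k)}(0)|\le15\,n\,e^{2R/\varrho}(2\varrho)^k\qquad(k\ge0).$$

*Proof.* Let $G$ be the Laplace transform of $g$, and put $\sigma=\varrho/n$. Then $|G(s)|\le1/\sigma$ for $\operatorname{Re}s\ge\sigma$. Let $\lambda_j^*=2\sigma-\bar\lambda_j$. The function $G(s)\prod_j(s-\lambda_j)/(s-\lambda_j^*)$ is analytic for $\operatorname{Re}s\le\sigma$, vanishes at infinity, and has modulus $|G|$ on the line $\operatorname{Re}s=\sigma$. It is therefore bounded by $1/\sigma$ in that half-plane. On the circle $|s|=2\varrho$ we obtain

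$$|G(s)|\le\frac1\sigma\prod_{j\in J}\Big(1+\frac{2\sigma+2|\lambda_j|}{\varrho}\Big)\le\frac n\varrho\,e^{2+2R/\varrho}.$$

Now use $g^{(k)}(0)=\frac1{2\pi i}\oint_{|s|=2\varrho}s^kG(s)\,ds$ and $2e^2<15$. ∎

Write $Z_N=\{0,1,\dots,N\}$.

**Proposition 1** *(Polynomial Arcs).* Let $L$ be an integer with $N:=2^L\ge32n$. There are at most $72LQ$ polynomial maps $\gamma_j:\mathbb R\to\mathbb R^{1\times n}$ of degree at most $L$ such that

$$\mathcal W_0=\operatorname{conv}\Big(\{0\}\cup\bigcup_j\gamma_j(Z_N)\Big)$$

is within Hausdorff distance $36n\,2^{-L}$ of $\mathcal H$ in the norm $\|\cdot\|$.

*Proof.* See Appendix B. ∎

Each arc contributes $2^L+1$ points. The next section describes their hull without listing them.

## IV. Nonnegative Dictionaries for Polynomial Arcs

The proof of (2) rests on a nonnegative basis. We use a larger, linearly dependent family. Throughout this section, $N=2^\Lambda$ for an integer $\Lambda$.

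**Definition 3** *(Dictionary).* A *dictionary* is a finite set of nonnegative functions on $Z_N$. It *generates* a polynomial if that polynomial agrees on $Z_N$ with a nonnegative combination of its members.

### A. Clustered Roots

A *cluster polynomial* is a monic polynomial of even degree whose roots all lie in one interval $[k,k+1]$ with $k\in\mathbb Z$. The constant $1$ is included. Cluster polynomials are nonnegative on $\mathbb Z$. The next lemma is a form of the reflection argument of [10]–[12].

**Lemma 2** *(One Cluster).* A dictionary with at most $2(m+1)\Lambda+2$ members generates all cluster polynomials of degree at most $m$.

*Proof.* For $\Lambda=0$, use the indicators of $0$ and $1$. For $\Lambda\ge1$, put $u=|v-N/2|\in Z_{N/2}$. The roots of a cluster polynomial $A$ lie on one side of $N/2$. If they are $N/2+\xi_i$ with $\xi_i\ge0$, then

$$A(v)=\prod_i(u-\xi_i)+\mathbf 1_{v<N/2}\Big[\prod_i(u+\xi_i)-\prod_i(u-\xi_i)\Big].$$

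The first term is a cluster polynomial in $u$, and the bracket has nonnegative coefficients in $u$. The other side is symmetric. So it suffices to take the dictionary for $N/2$, evaluated at $u$, and add $\mathbf 1_{v<N/2}u^i$ and $\mathbf 1_{v>N/2}u^i$ for $0\le i\le m$. ∎

When most of the roots are clustered, the following identity lowers the degree by a constant factor.

**Lemma 3** *(Degree Splitting).* Let $M\ge4$, $q=\lfloor M/4\rfloor$, $K=M-q$ and $p\ge w:=2^{15}$. Let $F(j)=\prod_{i=1}^{2M}(j-z_i)$ have real roots, with $|z_i|\le2/p$ for $i\le2K$. Suppose that, for every nonzero integer $j$,

$$F(j)>0\qquad\text{and}\qquad|j-z_i|\ge w/p\quad(i>2K).$$

Then, with $b=2K-2q-2$,

$$F(j)-F(0)=j^bG_1(j)+G_2(j),$$

where $G_1,G_2$ are polynomials of degree at most $2K$ that are nonnegative on $\mathbb Z$.

*Proof.* See Appendix C. ∎

### B. Arbitrary Roots

An *$M$-fold pair product* is a polynomial $\prod_{i=1}^M(v-k_i)(v-k_i-1)$ in which the pairs $\{k_i,k_i+1\}\subset Z_N$ are disjoint. For $2M\le N$, let $\beta_0(M)$ be the least cardinality of a dictionary generating all $M$-fold pair products. Let $\beta(M)$ be the corresponding number for all polynomials of degree at most $2M$ that are nonnegative on $Z_N$.

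**Proposition 2** *(Dictionary Recursion).* There is an absolute constant $C_0$ such that, for $4\le M\le N/2$,

$$\beta_0(M)\le(M\Lambda)^{C_0}\,\beta\big(M-\lfloor M/4\rfloor\big).$$

*Proof.* See Appendix D. ∎

The proof finds the scale at which three quarters of the roots first come together. It then splits $Z_N$ into residue classes of cells at that scale. The modulus is a small prime, chosen as in fingerprinting, that keeps all roots away from the translates of the cluster.

**Theorem 2** *(Cyclic Polytopes).* There is an absolute constant $C_1$ such that, for $N=2^\Lambda$ and $2\le m\le N$, the polytope

$$\mathcal C(m,N)=\operatorname{conv}\{(v,v^2,\dots,v^m)\mid v\in Z_N\}$$

has size at most $(m\Lambda)^{C_1\log m}$.

*Proof.* Let $2M\le N$. By Gale's evenness condition [16], every polynomial of degree at most $2M$ that is nonnegative on $Z_N$ is a nonnegative combination of $M$-fold pair products and of $(M-1)$-fold pair products multiplied by $v(N-v)$. Hence

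$$\beta(M)\le\beta_0(M)+\beta_0(M-1).$$

For $M\le4$, apply Lemma 2 to each quadratic factor to get $\beta(M)\le2(6\Lambda+2)^4$. For $M\ge5$, Proposition 2 and monotonicity give

$$\beta(M)\le2(M\Lambda)^{C_0}\beta\big(M-\lfloor M/4\rfloor\big).$$

Since $M-\lfloor M/4\rfloor\le6M/7$, the recursion has depth $O(\log M)$. So a dictionary $\Phi$ with $(m\Lambda)^{O(\log m)}$ members generates every polynomial of degree at most $m$ that is nonnegative on $Z_N$.

As in [9], consider the polyhedron

$$\Big\{\mu\in\mathbb R^{Z_N}\ \Big|\ \sum_v\mu_v=1,\ \ \sum_v\mu_v\phi(v)\ge0\ \text{ for all }\phi\in\Phi\Big\}$$

and its image under $\mu\mapsto\sum_v\mu_v(v,\dots,v^m)$. The polyhedron contains all probability vectors, so the image contains $\mathcal C(m,N)$. Each inequality valid for $\mathcal C(m,N)$ corresponds to a polynomial generated by $\Phi$, and is therefore valid for the image. The two sets coincide. ∎

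## V. Comparison and Lower Bounds

We first measure the error of the Vandermonde simplex. The test functions are birth-process probabilities, which also form the basis studied in [3].

**Proposition 3** *(Error of Vandermonde Simplexes).* For any real negative roots, there is a scalar trajectory with values in $[0,1]$ whose Vandermonde simplex is an interval of length at least $\binom{n-1}{\lfloor(n-1)/2\rfloor}\ge2^{n-1}/n$.

*Proof.* Let $\dot y_0=-r_1y_0$ with $y_0(0)=1$. For $1\le k<n$, let $\dot y_k=r_ky_{k-1}-r_{k+1}y_k$ with $y_k(0)=0$. These functions are nonnegative and their sum is nonincreasing, so they take values in $[0,1]$.

Each $y_k$ solves (1). Its initial derivatives of order below $k$ vanish, and $y_k^{(k)}(0)=r_1\cdots r_k$. Its simplex (2) therefore contains $0$ and $\alpha_kr_1\cdots r_k$. Each of the $\binom{n-1}{k}$ terms of $\alpha_k$ is at least $1/(r_1\cdots r_k)$. Take $k=\lfloor(n-1)/2\rfloor$. ∎

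For $n=10$ the factor is at least $126$, whereas Theorem 1 gives $1+\varepsilon$.

For the remaining bounds, note that if an affine function takes values in $[A_0,A_1]$ on $\mathcal H$, then on any $\varepsilon$-tight polytope it is at least

$$(1+\varepsilon)A_0-\varepsilon A_1. \tag{3}$$

**Proposition 4** *(Vertices and Size).* Every $\varepsilon$-tight polytope has size at least $n+1$. If $-1$ and $-2$ are among the roots, it has more than $1/(2\sqrt\varepsilon)$ vertices and size at least $\frac12\log_2(1/\varepsilon)-1$.

*Proof.* The first claim follows from (F1). For $a\in[0,1]$, there is an affine function $g_a$ with $g_a(\nu(t))=(e^{-t}-a)^2$. Its minimum on $\mathcal H$ is $0$, so some vertex of the polytope has $g_a\le0$.

On $\mathcal H$ we have $(a-a')^2/2\le g_a+g_{a'}\le2$. By (3), one vertex cannot serve both $a$ and $a'$ when $|a-a'|\ge2\sqrt\varepsilon$. This gives the vertex count, and (F3) gives the size. ∎

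So for real roots and polynomially small error, the size in Theorem 1 is optimal up to a factor $n^{o(1)}$. Its dependence on $\varepsilon$ cannot be matched by listing vertices. Some dependence on damping is also necessary.

**Proposition 5** *(Light Damping).* For every large $k$, there are a stable companion system of order $n\le(2k+1)^2$ and an $\varepsilon\ge k^{-O(1)}$ such that every $\varepsilon$-tight polytope has size $2^{\Omega(k)}$.

*Proof.* See Appendix E. ∎

## VI. Conclusion

The hull of every stable companion trajectory has a nearly exact outer polytope that is linear in the initial state. Its size is linear in the sum of the reciprocal damping ratios and quasi-polynomial in $\log(2n/\varepsilon)$. For real roots it refines the Vandermonde simplex and removes its exponential worst-case error. By the Cayley–Hamilton theorem, the same bound applies to the state of any stable linear time-invariant system.

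We have not optimized the constants or tested the construction numerically. We do not know whether the factor $L^{O(\log L)}$ can be replaced by a polynomial in $L$.

## Appendix: Proofs

### A. Proof of Theorem 1

Take $\mathcal W_0$ from Proposition 1. Put $\eta=36n2^{-L}$ and $\tau=2(n+1)\eta$. The choice of $L$ gives $\eta\le1/4$ and $\tau\le\varepsilon/3$.

Each set $\operatorname{conv}\gamma_j(Z_N)$ is an affine image of $\mathcal C(L,2^L)$. By Theorem 2 and (F2), $\mathcal W_0$ has size at most $Q\,L^{O(\log L)}$.

Since $0\in\mathcal H$,

$$\mathcal U\subset\mathcal H-\mathcal H\subset(\mathcal W_0-\mathcal W_0)+\tfrac12\mathcal U .$$

Comparing support functions gives $\mathcal U\subset2(\mathcal W_0-\mathcal W_0)$. In particular, $\mathcal W_0$ is $n$-dimensional.

Let $c$ be the centroid of $\mathcal W_0$, and put $\mathcal K=\mathcal W_0-c$. Minkowski's inclusion $-\mathcal K\subset n\mathcal K$ [17] gives $\eta\,\mathcal U\subset\tau\mathcal K$. Hence $\mathcal H-c\subset\mathcal K+\tau\mathcal K$ and $\mathcal K\subset(\mathcal H-c)+\tau\mathcal K$. Comparing support functions again,

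$$(1-\tau)\mathcal K\subset\mathcal H-c\subset(1+\tau)\mathcal K .$$

Thus $c\in\mathcal H$. Since $(1+\tau)/(1-\tau)\le1+\varepsilon$, the polytope $\mathcal W=c+(1+\tau)\mathcal K$ is $\varepsilon$-tight. It has the same size as $\mathcal W_0$.

If the roots are real, (2) with $d=n$ and $\mathbf x_0=\mathbf I_n$ gives $\mathcal H\subset\mathcal{VS}(\mathbf I_n)$. Replace $\mathcal W$ by $\mathcal W\cap\mathcal{VS}(\mathbf I_n)$. This preserves tightness and adds at most $n+1\le2Q$ to the size.

Multiplying on the right by $\mathbf x_0$ proves i)–iii). ∎

### B. Proof of Proposition 1

*Removing fast modes.* Group the roots into bands $\varrho/2<|\lambda_j|\le\varrho$, where $\varrho\in2^{\mathbb Z}$. Let the nonempty bands have levels $\varrho_1>\dots>\varrho_I$. Put $\delta_j=L/|\operatorname{Re}\lambda_j|$. Let $h_i$ be the sum of $\delta_j$ over band $i$, and let $t_i=h_1+\dots+h_i$, with $t_0=0$.

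Define commuting operators

$$(E_jy)(t)=y(t)-e^{\lambda_j\delta_j}y(t-\delta_j).$$

Because $E_j$ annihilates $e^{\lambda_jt}$, it removes one factor $\frac d{dt}-\lambda_j$ from the equation satisfied by $y$. Let $g_i$ be obtained from $\nu$ by applying all $E_j$ in bands $1,\dots,i-1$. It is real, since conjugate roots share a band, and it solves the equation with the remaining roots.

We have $|e^{\lambda_j\delta_j}|=e^{-L}$. Expanding the product gives, for $t\ge t_{i-1}$,

$$\|g_i(t)-\nu(t)\|\le(1+e^{-L})^n-1\le2n2^{-L}.$$

In particular, $\|g_i(t)\|\le2$ there. Since $g_{I+1}=0$, we also have $\|\nu(t)\|\le2n2^{-L}$ for $t\ge t_I$.

*One polynomial per band.* Let $R_i$ be the sum of $|\lambda_j|$ over bands $i,\dots,I$. Let $P_i$ be the Taylor polynomial of $g_i$ at $t_{i-1}$ of degree

$$D_i=\lceil L+2R_i/\varrho_i+6\varrho_ih_i\rceil .$$

Use Lemma 1 and the estimate $\sum_{k>D}z^k/k!\le e^{ez-D}$ for $z\ge0$. On $[t_{i-1},t_i]$ they give

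$$\|P_i-g_i\|\le30n\exp\big(2R_i/\varrho_i+2e\varrho_ih_i-D_i\big)\le30n2^{-L}.$$

Hence $\|P_i-\nu\|\le32n2^{-L}\le1$ and $\|P_i\|\le2$ on this interval.

The levels are distinct powers of two, so $\sum_iR_i/\varrho_i\le2n$. Also $\sum_i\varrho_ih_i\le2LQ$ and $I\le n\le Q$. Therefore $\sum_iD_i\le18LQ$.

*Short arcs.* The function

$$T_i(\theta)=P_i\big(t_{i-1}+h_i(1-\cos\theta)/2\big)$$

is a trigonometric polynomial of degree at most $D_i$ and is bounded by $2$. Bernstein's inequality [15] gives $\|T_i^{(k)}\|\le2D_i^k$.

Divide $[0,\pi]$ into $4D_i$ equal intervals, each shorter than $1/D_i$. On each, replace $T_i$ by its Taylor polynomial of degree $L$ at the left endpoint. The error is at most $2/(L+1)!\le2\cdot2^{-L}$. Rescale the interval to $[0,N]$ to obtain a map $\gamma_j$. There are at most $72LQ$ such maps.

Moving a parameter to the nearest point of $Z_N$ changes $T_i$ by at most $2/N$. So every $\nu(t)$ is within $36n2^{-L}$ of $0$ or of some $\gamma_j(v)$ with $v\in Z_N$. Conversely, each of these points is within that distance of $\mathcal H$. Taking convex hulls completes the proof. ∎

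### C. Proof of Lemma 3

Put $\eta=2/p\le1/2$ and $\delta=w/p\le1$. Note that $3q\le K\le6q$, and that $b$ is even and positive. Write $F(j)=\sum_iF_ij^i$ and $\sigma=\sum_{i=0}^b|F_i|$. Then

$$\sigma\le\eta^{-b}\sum_i|F_i|\eta^i\le\eta^{-b}\prod_{i=1}^{2M}(|z_i|+\eta).$$

Let $j$ be a nonzero integer. For $i\le2K$,

$$\frac{|z_i|+\eta}{|j-z_i|}\le\frac{4\eta}{|j|}.$$

For each of the other $2q$ roots,

$$\frac{|z_i|+\eta}{|j-z_i|}\le1+\frac{|j|+\eta}{\delta}\le\frac{3|j|}{\delta}.$$

Since $b+2=2K-2q$ and $F(j)>0$, these estimates give

$$\frac{\sigma j^{b+2}}{F(j)}\le\eta^2\,4^{2K}\Big(\frac{3\eta}{\delta}\Big)^{2q}\le\eta^2\Big(\frac{6\cdot4^6}{w}\Big)^{2q}\le\frac14. \tag{4}$$

Define

$$G_1(j)=\sum_{i>b}F_ij^{i-b}-\sigma j^2,\qquad G_2(j)=\sigma j^{b+2}+\sum_{i=1}^bF_ij^i .$$

The required identity holds. The degrees are at most $4q+2$ and $b+2$, and both are at most $2K$. Both polynomials vanish at $0$. For a nonzero integer $j$, the definition of $\sigma$ gives $G_2(j)\ge0$, and (4) gives

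$$j^bG_1(j)=F(j)-F(0)-G_2(j)\ge F(j)-2\sigma j^{b+2}\ge0 .$$ ∎

### D. Proof of Proposition 2

Use $q$, $K$ and $w$ from Lemma 3. Let $\Psi$ be the dictionary of Lemma 2 for degree $2M$, and let $\Phi$ be a dictionary attaining $\beta(K)$. Both generate the constant $1$.

*The dictionary.* For a power of two $\ell\le N/2$ and a prime $p$, write each $v\in Z_N$ as

$$v=\ell s+u,\quad0\le u<\ell,\qquad s=ph+\rho,\quad0\le\rho<p,$$

and put $y=u/\ell$. Both $u$ and $h$ lie in $Z_N$. Consider all functions of $v$ of the form

$$\mathbf 1_{\rho=\rho_0}\;y^i(1-y)^{2M-i}\;\psi(h)\;\phi(\omega). \tag{5}$$

Here $0\le\rho_0<p$, $0\le i\le2M$, $\psi\in\Psi$, $\phi\in\Phi$, and $\omega$ is one of $v,u,h$. We allow all $\ell$ and all primes $p\le P$, where $P=(M\Lambda)^{O(1)}$ is fixed below. This gives at most $(M\Lambda)^{O(1)}\beta(K)$ nonnegative functions. Products $y^i(1-y)^{i'}$ of lower degree are nonnegative combinations of those in (5), by multiplication with powers of $y+(1-y)$.

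Fix an $M$-fold pair product $f$. We choose $\ell$ and $p$, and show that $\mathbf 1_{\rho=\rho_0}f$ is a nonnegative combination of the functions (5) for every $\rho_0$. Summing over $\rho_0$ then proves the proposition.

*Choice of $\ell$.* Call the intervals $[s\ell,(s+1)\ell]$ *cells*. Every root pair lies in exactly one cell. For $\ell=1$ no cell contains $K$ pairs, whereas for $\ell=N$ one cell does. So there is a power of two $\ell\le N/2$ such that:

- every cell contains fewer than $K$ pairs;
- some interval $[s_*\ell,(s_*+2)\ell]$, with $s_*$ an integer, contains at least $K$ pairs.

Number the roots $\xi_1,\dots,\xi_{2M}$ so that the first $2K$ form $K$ pairs in this interval.

*Choice of $p$.* Consider the nonzero integers within distance $w+2$ of one of the numbers $\xi_i/\ell-s_*$. There are at most $2M(2w+5)$ of them, each of modulus at most $N+w+2$. Together they have $O(M\Lambda)$ prime divisors. The $k$th prime is $O(k^2)$, so some prime $p\ge w$ divides none of them and is below a bound $P=(M\Lambda)^{O(1)}$ independent of $f$. For this prime,

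$$|\xi_i/\ell-s_*-pj|>w+2\qquad\text{for all }i\text{ and all integers }j\ne0. \tag{6}$$

We will use the following expansion, valid for $m\le2M$:

$$\prod_{i=1}^m(v-\xi_i)=\ell^m\sum_{e\in\{0,1\}^m}y^{|e|}(1-y)^{m-|e|}\prod_{i=1}^m(s+e_i-\xi_i/\ell). \tag{7}$$

It follows from $v-\xi=\ell\,[(1-y)(s-\xi/\ell)+y(s+1-\xi/\ell)]$.

*Case 1: the class $\rho_0+p\mathbb Z$ contains neither $s_*$ nor $s_*+1$.* Write $f=AB$ with $A=\prod_{i\le2K}(v-\xi_i)$. The factor $B$ is nonnegative on $\mathbb Z$ and has degree $2q\le2K$, so $\Phi$ generates it as a function of $v$.

Expand $A$ by (7). Each product on the right is a polynomial in $s$ with all roots in $[s_*-1,s_*+2]$. This interval lies between two consecutive members of the class, endpoints allowed. After the substitution $s=ph+\rho_0$, the product is a positive multiple of a cluster polynomial in $h$, which $\Psi$ generates. Multiplying the two representations gives the form (5).

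*Case 2: the class contains $s_0\in\{s_*,s_*+1\}$.* On this class write $s=s_0+pj$, so that $j=h-\lfloor s_0/p\rfloor$. Apply (7) with $m=2M$ at $s$ and at $s_0$, and subtract:

$$f(v)=f(\ell s_0+u)+(\ell p)^{2M}\sum_ey^{|e|}(1-y)^{2M-|e|}\big[F_e(j)-F_e(0)\big]. \tag{8}$$

Here

$$F_e(j)=\prod_{i=1}^{2M}(j-z_i),\qquad z_i=\frac{\xi_i/\ell-s_0-e_i}{p}.$$

Consider the first term of (8). Fewer than $K$ pairs lie in the cell with index $s_0$. Their factors form a polynomial in $u$ that is nonnegative on $\mathbb Z$, so $\Phi$ generates it. For any other pair, the two linear factors have the same weak sign throughout the cell. Their product is a nonnegative combination of $y^2$, $y(1-y)$ and $(1-y)^2$. Thus the first term has the required form.

For the sum in (8), note that $0\le s_0-s_*+e_i\le2$. For $i\le2K$ we have $0\le\xi_i/\ell-s_*\le2$, and hence $|z_i|\le2/p$. For every nonzero integer $j$, (6) gives $|j-z_i|\ge w/p$ for all $i$.

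The two roots of a pair give numbers $\xi_i/\ell-s_*-pj$ that differ by at most $1$. By (6) they have the same sign, and subtracting a number in $[0,2]$ changes neither sign. Therefore $F_e(j)>0$.

Lemma 3 now gives $F_e(j)-F_e(0)=j^bG_1(j)+G_2(j)$. As functions of $h$, the factor $j^b$ is a cluster polynomial, while $G_1$ and $G_2$ are generated by $\Phi$. So every term of (8) is a nonnegative combination of the functions (5) on this class. ∎

### E. Proof of Proposition 5

We use a theorem of Braun, Fiorini, Pokutta and Steurer [18]: a nonnegative matrix indexed by $a,b\in\{0,1\}^k$, with entries $2$ when $a\cdot b=0$ and $1$ when $a\cdot b=1$, has nonnegative rank $2^{\Omega(k)}$. The encoding of bits by residues is familiar from hardness proofs for linear recurrences [19].

Let $p_1,\dots,p_k$ be the first $k$ primes. Put $\omega_i=2\pi/p_i$ and $\sigma=1/(p_1\cdots p_k)$. For $a\in\{0,1\}^k$, define

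$$f_a(t)=e^{-\sigma t}\Big(1-\sum_{i=1}^ka_i\frac{1-\cos\omega_it}{1-\cos\omega_i}\Big)^2 .$$

Let $\Omega=\{0,\pm\omega_1,\dots,\pm\omega_k\}$. All $f_a$ solve the companion system whose roots have real part $-\sigma$ and imaginary parts in $\Omega+\Omega$. Its order is at most $(2k+1)^2$.

Since $1-\cos\omega_i\ge8/p_i^2$, we have $0\le f_a\le A:=(kp_k^2)^2$ on $[0,\infty)$. Take $\varepsilon=1/(eA)\ge k^{-O(1)}$.

For each $b\in\{0,1\}^k$, the Chinese remainder theorem gives an integer $0\le t_b<1/\sigma$ with $t_b\equiv b_i\pmod{p_i}$ for all $i$. Then

$$f_a(t_b)=e^{-\sigma t_b}(1-a\cdot b)^2 .$$

Each $f_a(t)$ is a linear function of $\nu(t)$. By (3), this linear function is at least $-1/e$ on any $\varepsilon$-tight polytope. If that polytope has size $S$, then (F4) shows that the matrix $f_a(t_b)+1/e$ has nonnegative rank at most $S+1$.

Multiply column $b$ by $e^{\sigma t_b}$, and add the nonnegative rank-one matrix with entries $1-e^{\sigma t_b-1}$. The result is $(1-a\cdot b)^2+1$, and its nonnegative rank is at most $S+2$. By [18], $S\ge2^{\Omega(k)}$. ∎
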